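\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{A Sharp Bound on the Training Data of the Preadapted Universal
  Switch Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The preadapted switch distribution, devised by D\k{e}bowski for
  testing Hilberg's conjecture, adds the substring frequencies of some
  training data to those of the compressed text. It is known to be
  universal when the training data are fixed and the text length $n$
  grows. We show that it is universal uniformly over all training data
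  of length $n^{1+o(1)}$, even if they are chosen with knowledge of
  the text. The exponent $1$ cannot be raised for any stationary
  ergodic source with entropy rate $0<h<\log D$, where $D$ is the
  alphabet size. We also find the worst compression rate over training
  data of length $n^A$, where $A\ge 1$. With Laplace or
  Krichevsky-Trofimov smoothing, it tends almost surely to
  $\min\{Ah,\log D\}$ for every stationary ergodic source. With the
  original recursive smoothing, the same formula holds for hidden
  Markov sources. For general sources the rate then lies between this
  value and $\min\{h+(A-1)\log D,\log D\}$, and both ends are
  attained.
\end{abstract}

\section{Introduction}

Empirical work on Hilberg's conjecture \cite{Hilberg90}, the power-law
growth of block mutual information in natural language, depends on
data compression. The code used in such work should be universal, and
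it should also compress well at the text lengths that are available.
To meet both demands, D\k{e}bowski \cite{Debowski13} proposed the
preadapted switch distribution. It switches among adaptive Markov
models of increasing orders, whose counts are initialized on a
training corpus. His main theorem states that this distribution is
universal for each fixed corpus. A corpus is useful, however, mainly
when it is much longer than the text. In the experiment of
\cite{Debowski13} it was over ten times longer than the longest
compressed block. Hence we ask how large the corpus may be before
universality is lost, and what happens afterwards.

Let us fix the notation. Distribution $Q$ is a stationary measure on
sequences $(X_t)_{t\in\mathbb{Z}}$ over the alphabet $\{1,\dots,D\}$,
where $D\ge 2$. We write $X_s^t=(X_s,\dots,X_t)$, and $\log$ is the
binary logarithm. For a distribution $P$, the code length is
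$H^P(x_1^n)=-\log P(x_1^n)$. The block entropy is
$H(n)=\E_Q H^Q(X_1^n)$ and the entropy rate is $h=\lim_n H(n)/n$.
Weak universality of $P$ means that $\E_Q H^P(X_1^n)/n\to h$ for all
stationary $Q$. Strong universality means that
$\limsup_n H^P(X_1^n)/n\le h$ almost surely for all stationary ergodic
$Q$. Let $P_y$ be the switch distribution preadapted on a string $y$.
We study the worst code length
\begin{align}
  W_n(j)=\max_{|y|\le j}H^{P_y}(X_1^n).
\end{align}
The maximizing string may depend on the text. Thus an upper bound for
$W_n(j)$ needs no assumptions about the origin of the corpus.

Without training data, universality is well understood for mixtures of
Markov models \cite{Ryabko84} and for Lempel-Ziv codes and predictors
\cite{ZivLempel78,SaganWeissman24}. Switching between models comes
from \cite{ErvenGrunwaldRooij07}. As for training data, Bondaschi and
Gastpar \cite{BondaschiGastpar26} analyze additive smoothing when the
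corpus and the text have the same parametric source. Reznik
\cite{Reznik26} treats a mismatched corpus for memoryless sources and
finds that its counts should be discounted to a bounded effective
length. For general stationary sources, the closest result known to us
remains that of \cite{Debowski13}. Its proof rests on the convergence
of the pooled frequencies of each fixed order to the true
probabilities, which can fail as soon as $j$ is proportional to $n$.

In this paper we show that universality survives far beyond that
point. We prove that
\begin{align}
  \label{IntroUniv}
  \lim_{n\to\infty}\frac{W_n(j_n)}{n}=h
  \quad\text{if}\quad
  \limsup_{n\to\infty}\frac{\log j_n}{\log n}\le 1,
\end{align}
almost surely for ergodic sources and in expectation for all
stationary ones. So the text may be a vanishing fraction of the data
from which the counts are taken. The condition on $j_n$ is necessary
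for every ergodic source with $0<h<\log D$.

Above the threshold we obtain an exact law. For $A\ge 1$, almost
surely,
\begin{align}
  \label{IntroLaw}
  \lim_{n\to\infty}\frac{W_n(n^A)}{n}=\min\{Ah,\log D\}.
\end{align}
If the counts are smoothed additively, then (\ref{IntroLaw}) holds for
every stationary ergodic source. For the recursive smoothing of
\cite{Debowski13}, it holds under a concentration condition that is
satisfied by hidden Markov sources. Without this condition the rate
can be as large as $\min\{h+(A-1)\log D,\log D\}$, but not larger.

The lower bounds concern the pooling of counts and not every
conceivable use of a corpus. In particular, one can pay one bit for
the option of discarding $y$. That option does not help when the text
is short and the corpus contains relevant material amid a much larger
amount of other data. Our method covers this case too. If some
$j^{1-o(1)}$ consecutive symbols of the corpus are the past of the
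text, then already a text of length $(\log j)^2$ is compressed at rate
at most $H(K)/K+o(1)$, with $K$ of order $\log j$. This holds
uniformly over stationary sources, whatever the rest of the corpus is.

The upper bounds come from averaging the code length over Markov
orders. The sum telescopes, and the corpus enters it only through the
logarithm of its length. Averaging true conditional entropies over
orders is classical, cf.\ \cite{SharanOthers16}, and a telescoping sum
of empirical entropies appears in \cite[Theorem 7]{Debowski20}. Here
the device is applied to sequential counts contaminated by an
arbitrary string. The lower bounds use the recurrence theorem of
Ornstein and Weiss \cite{OrnsteinWeiss93}, the usual Poisson
approximation for rare words, and the principle, familiar from
\cite{ZivMerhav93}, that cross entropy governs the lengths of matches
in a foreign sample.

Section \ref{secSwitch} defines the distribution and proves the
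telescoping inequality. Section \ref{secUpper} derives the upper
bounds. Section \ref{secLower} constructs training data that match
them. Section \ref{secBursts} exhibits a source for which the two
smoothing rules differ.

\section{The preadapted switch distribution}
\label{secSwitch}

Let $c(w|z)$ be the number of occurrences, possibly overlapping, of
word $w$ in string $z$. The empty word occurs $|z|+1$ times. For
training data $y$ of length $j\ge 0$, a text $x_1^n$, and
$0\le k\le t\le n$, we put
\begin{align}
  w_k(t)=x_{t-k+1}^t,\qquad C_k(t)=c(w_k(t)|yx_1^t).
\end{align}
For $k>t$ we put $C_k(t)=C_t(t)$. The counts $C_k(t)$ are positive and
do not increase with $k$. Moreover $C_0(t)=j+t+1$ and
$C_{k+1}(t)\le C_k(t-1)$.

\begin{definition}[preadapted switch distribution]
  The probability that the model of order $k$ assigns to $x_t$ is
  denoted $B_k(t)$. We put $B_{-1}(t)=1/D$. For $0\le k<t$ we use
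  either the recursive rule
  \begin{align}
    \label{Recursive}
    B_k(t)=\frac{C_{k+1}(t)-1+B_{k-1}(t)}{C_k(t-1)}
  \end{align}
  or, with a fixed $a\in(0,1]$, the additive rule
  \begin{align}
    \label{Additive}
    B_k(t)=\frac{C_{k+1}(t)-1+a}{C_k(t-1)-1+aD}.
  \end{align}
  Fix $\alpha>1$ and let $p_i=\exp[-(i+1)^{-\alpha}]$ and $q_i=1-p_i$.
  A path is a sequence $\mathbf{k}=(k_t)_{t=0}^n$ with $k_0=-1$ and
  $k_t-k_{t-1}\in\{0,1\}$. Its weight $\pi(\mathbf{k})$ is the product
  over $t=1,\dots,n$ of $p_{t-1}$ if $k_t=k_{t-1}$ and of $q_{t-1}$
  otherwise. We define
  \begin{align}
    P_y(x_1^n)=\sum_{\mathbf{k}}\pi(\mathbf{k})\prod_{t=1}^nB_{k_t}(t).
  \end{align}
\end{definition}

\emph{Remark 1:} With rule (\ref{Recursive}), this is Definition 3 of
\cite{Debowski13}, with the coefficients $p_i$ used there and with the
recursion expanded into a sum over paths. Empty $y$ gives the plain
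switch distribution. Rule (\ref{Additive}) is the Laplace rule for
$a=1$ and the Krichevsky-Trofimov rule for $a=1/2$.

\emph{Remark 2:} We call $-\sum_t\log B_{k_t}(t)$ the loss of a path.
All its terms are nonnegative. The weights sum to one, so
$H^{P_y}(x_1^n)$ is at least the minimal loss. The constant path
$k_t=-1$ yields, uniformly in $y$,
\begin{align}
  \label{Trivial}
  H^{P_y}(x_1^n)\le n\log D+O(1).
\end{align}
For $0\le k<K$, the path $k_t=\min\{k,t-1\}$ has weight at least
$2^{-\Gamma_K}$, where
\begin{align}
  \Gamma_K=-\log\Big(\prod_{i=0}^{K-1}q_i\prod_{i=0}^\infty p_i\Big)
  =O(K\log(K+1)).
\end{align}
Nothing else about the weights will be used. Hence our results also
hold for an ordinary mixture of orders, in which the path
$\min\{k,t-1\}$ has weight $1/[(k+2)(k+3)]$ for $k\ge-1$.

All upper bounds follow from one inequality for individual strings.

\begin{lemma}
  \label{theoTelescope}
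  For all $K\ge 1$, all texts $x_1^n$, and all $y$ of length $j$,
  \begin{align}
    \label{Telescope}
    H^{P_y}(x_1^n)\le
    \sum_{t=1}^n\left[\frac1K\log\frac{j+t}{C_K(t)}
      +\frac{\sigma}{C_K(t)}\right]+\log(j+1)+\Gamma_K,
  \end{align}
  where $\sigma=2K\log[D(j+n)]$ for the recursive rule and
  $\sigma=2(D+1/a)$ for the additive rule.
\end{lemma}
\begin{proof}
  Fix $0\le k<K$ and $t$. Write $k'=\min\{k,t-1\}$,
  $C=C_{k+1}(t)=C_{k'+1}(t)$, and $C'=C_k(t-1)=C_{k'}(t-1)$. We claim
  that
  \begin{align}
    \label{OneStep}
    \Delta:=-\log B_{k'}(t)-\log\frac{C'}{C}
    \le\frac{\sigma}{C}\le\frac{\sigma}{C_K(t)}.
  \end{align}
  For the additive rule, inequalities $C'\ge C$ and $C-1+a\ge aC$ give
  \begin{align*}
    \Delta\le\log\Big(1+\frac DC\Big)+\log\Big(1+\frac1{aC}\Big)
    \le\frac{\sigma}{C}.
  \end{align*}
  For the recursive rule and $C\ge 2$, we have
  $\Delta\le\log[C/(C-1)]\le 2/C$. For $C=1$, we have
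  $\Delta=-\log B_{k'-1}(t)\le\log D+k'\log(j+n)\le\sigma$, because
  $B_l(t)\ge B_{l-1}(t)/(j+n)$ for all $l\ge 0$. This proves
  (\ref{OneStep}).

  The main terms cancel when summed over both indices:
  \begin{align*}
    \sum_{k=0}^{K-1}\sum_{t=1}^n\log\frac{C_k(t-1)}{C_{k+1}(t)}
    =\sum_{t=1}^n\log\frac{j+t}{C_K(t)}
    +\sum_{k=1}^{K-1}\log\frac{C_k(0)}{C_k(n)}.
  \end{align*}
  The last sum is at most $K\log(j+1)$. By Remark 2, $H^{P_y}(x_1^n)$
  exceeds the average loss of the $K$ paths $\min\{k,t-1\}$ by at most
  $\Gamma_K$. Hence (\ref{Telescope}) follows.
\end{proof}

The right-hand side of (\ref{Telescope}) decreases in the counts
$C_K(t)$. We may therefore ignore any part of the corpus about which
we know nothing.

\section{Universality for growing training data}
\label{secUpper}

First we ignore the whole corpus. Let $\hat H_K$ be the entropy of the
empirical distribution of the words $w_K(t)$, where $K\le t\le n$.

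\begin{lemma}
  \label{theoEmpirical}
  Fix $A\ge 1$ and $\tau>0$, and put $K=\lfloor(\log n)/\tau\rfloor$.
  Let $T_K$ be a set of words of length $K$ and let $V_K(n)$ be the
  number of $t\in[K,n]$ with $w_K(t)\notin T_K$. Then, uniformly in
  the text,
  \begin{align}
    \label{Empirical}
    \frac{W_n(n^A)}{n}\le\frac{\hat H_K}{K}+(A-1)\tau
    +\frac{\sigma}{n}\big[|T_K|(1+\ln n)+V_K(n)\big]+o(1),
  \end{align}
  where $\sigma=O(\log^2n)$ for the recursive rule and $\sigma=O(1)$
  for the additive rule.
\end{lemma}
\begin{proof}
  Put $n'=n-K+1$ and $n_w=c(w|x_1^n)$ for $|w|=K$. If the $i$-th
  occurrence of $w$ in the text ends at $t$, then $C_K(t)\ge i$. Hence
  \begin{align*}
    \sum_{t=1}^n\log C_K(t)&\ge\sum_w\log n_w!
    \ge\sum_wn_w\log\frac{n_w}{e}
    =n'\Big(\log\frac{n'}{e}-\hat H_K\Big),
    \\
    \sum_{t=1}^n\frac1{C_K(t)}&\le K+|T_K|(1+\ln n)+V_K(n).
  \end{align*}
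  We substitute these bounds into (\ref{Telescope}) and note that
  $\log[e(j+n)/n']\le(A-1)\log n+O(1)$ for $j\le n^A$.
\end{proof}

We will use three standard facts about an ergodic $Q$. First, if
$K\to\infty$ and $K=o(n)$, then almost surely
\begin{align}
  \label{Subadditive}
  \limsup_{n\to\infty}\hat H_K/K\le h.
\end{align}
Indeed, cut a word of length $K$ into $\lfloor K/r\rfloor$ pieces of a
fixed length $r$ and a remainder. By the ergodic theorem, the
empirical distributions of the pieces converge uniformly to the law of
$X_1^r$. Subadditivity of entropy bounds the upper limit by $H(r)/r$.

Second, for any fixed distribution $P$, almost surely
\begin{align}
  \label{Barron}
  \liminf_{n\to\infty}H^P(X_1^n)/n\ge h.
\end{align}
This follows from the bound $Q(P(X_1^n)\ge n^2Q(X_1^n))\le n^{-2}$ and
the Shannon-McMillan-Breiman theorem.

Third, let $Z_k\to0$ almost surely and let $Z_k(t)$ be the variable
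$Z_k$ evaluated on the sequence shifted by $t$. For $\epsilon>0$ and
$k(n)\to\infty$, almost surely
\begin{align}
  \label{Density}
  \#\big\{1\le t\le n:\textstyle\sup_{k\ge k(n)}|Z_k(t)|>\epsilon\big\}=o(n).
\end{align}
To see this, apply the ergodic theorem to the event
$\sup_{k\ge k'}|Z_k|>\epsilon$ and then let $k'\to\infty$.

\begin{theorem}
  \label{theoUniversal}
  Let $j_n\ge 1$ satisfy $\limsup_n\log j_n/\log n\le 1$. Under either
  rule, $W_n(j_n)/n\to h$ almost surely for every stationary ergodic
  $Q$, and $\E_QW_n(j_n)/n\to h$ for every stationary $Q$.
\end{theorem}
\begin{proof}
  Apply Lemma \ref{theoEmpirical} with $\tau=2\log D$ and with $T_K$
  the set of all words of length $K$. Then $|T_K|\le\sqrt n$ and
  $V_K(n)=0$. For each $A>1$ we have $j_n\le n^A$ eventually, so
  \begin{align*}
    W_n(j_n)/n\le\hat H_K/K+o(1)
  \end{align*}
  uniformly in the text. The upper bounds now follow from
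  (\ref{Subadditive}) and from $\E_Q\hat H_K\le H(K)$, which holds by
  concavity of entropy. The lower bounds follow by taking empty $y$
  and using (\ref{Barron}) and $\E_QH^P(X_1^n)\ge H(n)$.
\end{proof}

\emph{Remark:} For an arbitrary infinite sequence, the same proof
bounds the upper limit of $W_n(j_n)/n$ by
$\inf_r\limsup_n\hat H_r/r$. This is the finite-state compressibility
of the sequence \cite{ZivLempel78}, in bits per symbol.

For longer corpora the two rules behave differently. Let us call an
ergodic $Q$ \emph{concentrated} if for each $\tau'>h$ there are sets
$T_k$ of words of length $k$ such that
\begin{align}
  \label{Concentrated}
  |T_k|\le 2^{k\tau'},\qquad
  \sum_{k=1}^\infty k^2Q(X_1^k\notin T_k)<\infty.
\end{align}
Every function of a stationary irreducible finite Markov chain is
concentrated. Indeed, take a positive Markov measure $R$ whose cross
entropy rate is below $\tau'$ (see Lemma \ref{theoDecoy}, or take the
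uniform measure if $h=\log D$), and put
$T_k=\{w:R(w)\ge2^{-k\tau'}\}$. Up to a bounded term,
$-\log R(X_1^k)$ is an additive functional of a finite irreducible
chain. So $Q(X_1^k\notin T_k)$ decays exponentially.

\begin{theorem}
  \label{theoUpper}
  Let $Q$ be stationary ergodic and let $A\ge 1$. Under either rule,
  almost surely,
  \begin{align}
    \label{UpperI}
    \limsup_{n\to\infty}W_n(n^A)/n\le\min\{h+(A-1)\log D,\log D\}.
  \end{align}
  If the rule is additive or $Q$ is concentrated, then almost surely
  \begin{align}
    \label{UpperII}
    \limsup_{n\to\infty}W_n(n^A)/n\le\min\{Ah,\log D\}.
  \end{align}
\end{theorem}
\begin{proof}
  By (\ref{Trivial}) and (\ref{Subadditive}), it suffices to make the
  third term on the right of (\ref{Empirical}) vanish, for each
  $\tau>\log D$ in the first case and for each $\tau>h$ in the second.
  In the first case we let $T_K$ contain all words of length $K$.

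  In the second case take $\tau'\in(h,\tau)$. Any set with
  $|T_K|\le2^{K\tau'}\le n^{\tau'/\tau}$ contributes $o(1)$, so we
  only need $\sigma V_K(n)=o(n)$. For the additive rule take
  $T_K=\{w:Q(w)\ge2^{-K\tau'}\}$. Then $V_K(n)=o(n)$ by
  (\ref{Density}) and the Shannon-McMillan-Breiman theorem for the
  reversed process. For a concentrated source take the sets from
  (\ref{Concentrated}) and put $n_K=2^{(K+1)\tau}$. The series
  $\sum_KK^2V_K(n_K)/n_K$ has a finite expectation, so its terms tend
  to zero almost surely. Since $n\le n_K\le2^\tau n$ and
  $\sigma=O(K^2)$, the claim follows.
\end{proof}

Next we keep a relevant part of the corpus and ignore only the rest.
The position of this part is not known to the code.

\begin{theorem}
  \label{theoPassage}
  Let $Q$ be stationary, let $1\le K\le m\le j$, and put $r=m-K+1$.
  Let $W_n(j,m)$ be the maximum of $H^{P_y}(X_1^n)$ over all $y$ of
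  length at most $j$ that contain $X_{-m+1}^0$ as a substring. Then,
  with $\sigma$ as in Lemma \ref{theoTelescope},
  \begin{align}
    \frac{\E_QW_n(j,m)}{n}\le{}&\frac{H(K)}{K}
    +\frac1K\log\frac{eK(j+n)}{r}
    \nonumber\\
    &+\frac{\sigma KD^K(1+\ln r)}{r}+\frac{\log(j+1)+\Gamma_K}{n}.
    \label{Passage}
  \end{align}
\end{theorem}
\begin{proof}
  Let $G_t$ be the number of $s\in(t-r,t]$ with
  $X_{s-K+1}^s=X_{t-K+1}^t$. For $t\ge 1$, each such occurrence lies
  inside $X_{-m+1}^0$ or inside $X_1^t$, unless $1\le s<K$. Hence
  $C_K(t)\ge\max\{1,G_t-K+1\}\ge G_t/K$ for all admissible $y$.

  The law of $G_t$ does not depend on $t$. If $t$ is the $i$-th
  position in $[1,r]$ at which a given word of length $K$ ends, then
  $G_t\ge i$. Averaging over $t\in[1,r]$ as in Lemma
  \ref{theoEmpirical} and using concavity of entropy, we obtain
  \begin{align*}
    \E_Q\log\frac{r}{G_t}\le H(K)+\log e,\qquad
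    \E_Q\frac1{G_t}\le\frac{D^K(1+\ln r)}{r}.
  \end{align*}
  Now (\ref{Passage}) follows from (\ref{Telescope}).
\end{proof}

\emph{Remark:} Let $j\to\infty$, $m=j^{1-o(1)}$,
$K=\lfloor\log m/(2\log D)\rfloor$, and $n=\lceil\log j\rceil^2$. Then
the bound equals $H(K)/K+o(1)$ uniformly in $Q$. No distribution $P$
that ignores the corpus has this property. Indeed, repeat a word of
length $n$ periodically, with a uniform phase. For this source
$H(K)/K\le(\log n)/K\to0$. Averaging over all words shows that
$\E_QH^P(X_1^n)\ge n\log D$ for at least one of them.

\section{The misleading training data}
\label{secLower}

To bound $W_n$ from below, we must spoil all Markov orders at once. We
will sample a string from a wrong source and repeat it many times. Low
orders will then imitate the wrong source. Higher orders will meet
frequent contexts whose true continuation has never been seen, or
contexts that have not been seen at all.

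In the four lemmas below, $Q$ is stationary ergodic and
$h<g<\log D$. The number $g$ is the rate that we wish to enforce.

\begin{lemma}
  \label{theoDecoy}
  There is a stationary Markov measure $R$ of a finite order $k_*$,
  positive on all words, such that
  $g_k:=\E_Q[-\log R(X_0|X_{-k}^{-1})]$ satisfies $g_k\ge g$ for all
  $k\ge0$ and $g_k=g$ for $k\ge k_*$.
\end{lemma}
\begin{proof}
  Choose $l$ with $H(l+1)-H(l)<g$. For $\theta\in(0,1]$, let
  $R_\theta$ be the stationary Markov measure of order $l$ with
  transition probabilities $(1-\theta)Q(\cdot|w)+\theta/D$, where
  $Q(\cdot|w)=1/D$ if $Q(w)=0$. Let $f(\theta)$ be the minimum of
  $g_0,\dots,g_l$ computed for $R_\theta$. Function $f$ is continuous,
  $f(1)=\log D$, and $f(\theta)\le H(l+1)-H(l)-\log(1-\theta)$. So
  $f(\theta)=g$ for some $\theta$. Let $k_*$ attain the minimum, and
  let $R$ be the Markov measure of order $k_*$ that agrees with
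  $R_\theta$ on words of length $k_*+1$.
\end{proof}

The ratio $R(w')/R(w)$, where $w'$ extends $w$ by one symbol at either
end, takes finitely many values, all in $(0,1)$. Hence there are
constants $0<\kappa_0\le1/D\le\kappa<1$ such that
\begin{align}
  \label{Kappa}
  \kappa_0\le R(w')/R(w)\le\kappa,\qquad
  R(u)R(v)\le\kappa_0^{-k_*}R(uv)
\end{align}
for all words $w,u,v$. From now on $h>0$, and we use the notation
$w_k(t)$ for all $t\in\mathbb{Z}$ along a two-sided realization $x$.
We put $R_{-1}(t)=1/D$ and $R_k(t)=R(x_t|w_k(t-1))$ for $k\ge0$.

\begin{definition}[misleading training data]
  \label{defMisleading}
  Fix $\delta\in(0,1)$ and $\rho>0$. For each $n$, let
  $M\ge n^{5\delta}$ be an integer and let $v$ be a nonrandom word
  with $|v|\le n^{1+2\delta}$. Put $\ell=\lceil\log n\rceil^3$,
  $N=\lceil n^\rho/\ell\rceil$, and $J=N\ell$. Draw independent words
  $F_1,\dots,F_N$ of length $\ell$ from $R$, called fragments. The
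  training data are
  \begin{align}
    y=z^Mv,\qquad z=F_1F_2\dots F_N.
  \end{align}
\end{definition}

Below, $\Pr$, $\E$, and $\Var$ refer to the fragments, with $x$ fixed,
and all estimates are meant for sufficiently large $n$. We write
\begin{align}
  \mu(w)=JR(w),\qquad \nu_k=\max\{1,n2^{-kh}\},\qquad
  \Lambda=\lceil c_1\log n\rceil,
\end{align}
where the constant $c_1>4/h$ is so large that $J\kappa^{\Lambda/2}<1$.
A position $t\in(\Lambda,n]$ is called \emph{regular} if for all
$1\le k\le\Lambda$ we have
\begin{align}
  \label{RegI}
  &R(w_k(t))\ge n^{-\delta}2^{-kg},
  \\
  \label{RegII}
  &w_k(t-s)\neq w_k(t)\quad\text{for }1\le s<n^{-\delta}2^{kh},
  \\
  \label{RegIII}
  &c(w_k(t)|vx_1^n)\le n^{4\delta}\nu_k.
\end{align}

\begin{lemma}
  \label{theoRegular}
  For $Q$-almost every $x$, all but $o(n)$ positions in $[1,n]$ are
  regular.
\end{lemma}
\begin{proof}
  The ergodic theorem gives $-k^{-1}\log R(w_k(0))\to g$ almost
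  surely. The recurrence theorem \cite{OrnsteinWeiss93},
  \cite[Section II.5]{Shields96}, applied to the reversed process,
  states that
  \begin{align*}
    k^{-1}\log\min\{s\ge1:w_k(-s)=w_k(0)\}\to h
    \quad\text{almost surely}.
  \end{align*}
  By (\ref{Density}) with $\epsilon=\delta/(2c_1)$, all but $o(n)$
  positions satisfy (\ref{RegI}) and (\ref{RegII}) for all
  $k\in[\sqrt{\log n},\Lambda]$. For smaller $k$ both conditions hold
  automatically.

  For a given $k$, at most $2n^{1-2\delta}/\nu_k$ words violate the
  bound (\ref{RegIII}). Each of them ends at no more than
  $1+n^{1+\delta}2^{-kh}\le2n^\delta\nu_k$ positions that satisfy
  (\ref{RegII}). So (\ref{RegIII}) excludes at most
  $4\Lambda n^{1-\delta}$ further positions.
\end{proof}

The next lemma says that the low orders imitate $R$.

\begin{lemma}
  \label{theoAccurate}
  For each $\eta\in(0,1/10)$ there is a constant $\Theta\ge1$ such
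  that, with probability at least $1-\eta$, all but $\eta n$ regular
  positions $t$ are \emph{accurate} in the following sense. Whenever
  $0\le k<\Lambda$ and
  \begin{align}
    \label{Dominated}
    \mu(w_{k+1}(t))\ge\Theta,\qquad
    M\mu(w_{k+1}(t))\ge n^{5\delta}\nu_{k+1},
  \end{align}
  we have $-\log B_k(t)\ge-\log R_k(t)-10\eta$ under either rule.
\end{lemma}
\begin{proof}
  Let $1\le|w|\le\Lambda$. Put $c^\circ(w)=\sum_ic(w|F_i)$, and let
  $c^*(w)$ count the occurrences of $w$ in the cyclic word $z$ that
  cross a boundary between fragments. Then
  \begin{align}
    \label{Counts}
    Mc^\circ(w)\le c(w|yx_1^t)
    \le M[c^\circ(w)+c^*(w)]+\Lambda+c(w|vx_1^n).
  \end{align}
  By stationarity of $R$ and by (\ref{Kappa}),
  \begin{align}
    \label{Means}
    \E c^\circ(w)=(1-O(\Lambda/\ell))\mu(w),\qquad
    \E c^*(w)=O(\Lambda/\ell)\mu(w).
  \end{align}
  Given an occurrence of $w$ in a fragment, another one $s$ places
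  later has probability at most $\kappa^{\min\{s,|w|\}}$. Hence
  \begin{align*}
    \Var c^\circ(w)\le N\E c(w|F_1)^2
    \le\mu(w)\Big(\frac2{1-\kappa}+2\ell\kappa^{|w|}\Big).
  \end{align*}
  If $|w|\ge\sqrt{\log n}$ then $\ell\kappa^{|w|}\le1$, and otherwise
  $\mu(w)\ge J\kappa_0^{|w|}\ge\ell^2$. So
  $\Var c^\circ(w)\le c_2\mu(w)^{3/2}$ for $\mu(w)\ge1$, where $c_2$
  depends only on $R$.

  Call $w$ faithful if $|c^\circ(w)-\mu(w)|\le\eta\mu(w)$ and
  $c^*(w)\le\eta\mu(w)$. By the Chebyshev and Markov inequalities, a
  word with $\mu(w)\ge1$ is unfaithful with probability at most
  $4c_2\eta^{-2}\mu(w)^{-1/2}+O(\Lambda/\ell)$. For a given $t$,
  consider all words $w_k(t)$ and $w_k(t-1)$ with $1\le k\le\Lambda$
  and $\mu\ge\Theta$. By (\ref{Kappa}), the probability that one of
  them is unfaithful is at most
  \begin{align*}
    \frac{8c_2}{\eta^2\sqrt\Theta\,(1-\sqrt\kappa)}+O(\Lambda^2/\ell),
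  \end{align*}
  which is below $\eta^2$ for large $\Theta$ and $n$. With probability
  at least $1-\eta$, this happens for at most $\eta n$ positions.

  Take any other regular $t$ and any $k$ satisfying (\ref{Dominated}).
  By (\ref{Counts}) and (\ref{RegIII}), the numerator of $B_k(t)$ is
  at most $C_{k+1}(t)\le(1+3\eta)M\mu(w_{k+1}(t))$. The denominator is
  at least $C_k(t-1)-1\ge(1-2\eta)M\mu(w_k(t-1))$, also for $k=0$. It
  remains to note that $(1+3\eta)/(1-2\eta)\le2^{10\eta}$.
\end{proof}

We also need to know that a path gains nothing by alternating slowly
between the predictions of $R$ and the uniform prediction.

\begin{lemma}
  \label{theoWindows}
  For each $0<\eta<\min\{1,g\}$ there is an integer $r$ such that, for
  $Q$-almost every $x$ and all large $n$, the following holds. For
  every path and all sets of positions $S,Z\subset[1,n]$ at distance
  at least $r$ from each other,
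  \begin{align*}
    -\sum_{t\in S}\log R_{k_t}(t)+|Z|\log D
    \ge(1-\eta)(g-\eta)n-(n-|S|-|Z|)\log\frac1{\kappa_0}.
  \end{align*}
\end{lemma}
\begin{proof}
  Put $\phi_t=-\log R_{k_t}(t)$ on $S$, $\phi_t=\log D$ on $Z$, and
  $\phi_t=\log(1/\kappa_0)$ elsewhere. Call a window of $r$
  consecutive positions typical if, for each $-1\le k\le k_*$, the sum
  of $-\log R_k(t)$ over the window is at least $r(g-\eta)$. By Lemma
  \ref{theoDecoy} and the ergodic theorem, we can choose $r$ so that a
  window is typical with $Q$-probability above $1-\eta/2$.

  Along a path, $\min\{k_t,k_*\}$ changes at most $k_*+1$ times. So,
  by the ergodic theorem, $[1,n]$ eventually contains at least
  $(1-\eta)n$ typical windows on which this number is constant. If
  such a window misses $Z$, then $\phi_t\ge-\log R_{k_t}(t)$ on it.
  Otherwise it misses $S$, and $\phi_t\ge\log D$ on it. In both cases
  the sum of $\phi_t$ over the window is at least $r(g-\eta)$. Each
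  position lies in at most $r$ windows, so
  $\sum_t\phi_t\ge(1-\eta)(g-\eta)n$.
\end{proof}

\begin{theorem}
  \label{theoLower}
  Let $Q$ be any stationary ergodic distribution and let $A\ge1$.
  Under either rule, almost surely,
  \begin{align}
    \liminf_{n\to\infty}W_n(n^A)/n\ge\min\{Ah,\log D\}.
  \end{align}
  Moreover, for each $g'<\min\{Ah,\log D\}$ there are nonrandom
  strings $y=y(n)$ with $|y|\le n^A$ such that
  $Q(H^{P_y}(X_1^n)\ge g'n)\to1$.
\end{theorem}
\begin{proof}
  If the minimum equals $h$, we take empty $y$ and use (\ref{Barron}).
  Otherwise $h>0$ and we fix $g$ with $h<g<\min\{Ah,\log D\}$. In
  Definition \ref{defMisleading}, choose $\delta$ and $\rho$ so that
  \begin{align}
    \label{Rho}
    (1+2\delta)g/h+\delta<\rho<A-5\delta,
  \end{align}
  let $M=\lceil n^{5\delta}\rceil$, and let $v$ be empty. Then
  $|y|\le n^A$. We will show that, for almost every $x$ and each
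  $\epsilon>0$,
  \begin{align}
    \label{Goal}
    \Pr\big(H^{P_y}(x_1^n)\ge(g-\epsilon)n\big)\to1.
  \end{align}
  This yields the first claim. The second one follows by integrating
  (\ref{Goal}) over $x$ and applying the Fubini theorem.

  Fix a small $\eta>0$ and take $\Theta$ and $r$ from Lemmas
  \ref{theoAccurate} and \ref{theoWindows}. Call $t$ good if both $t$
  and $t-1$ are regular. All but $o(n)$ positions are good.

  \emph{Step 1: The order at which the corpus runs out.} Put
  \begin{align*}
    \lambda_t=\min\{k\ge0:\mu(w_{k+1}(t))<\Theta\},\qquad
    L=\lceil(1+2\delta)(\log n)/h\rceil.
  \end{align*}
  We have $\lambda_t\le\Lambda/2$. For regular $t$ we also have
  $\lambda_t>L$, since (\ref{RegI}) and (\ref{Rho}) give
  $\mu(w_{L+1}(t))\ge n^{\rho-\delta}2^{-(L+1)g}\to\infty$. Moreover,
  condition (\ref{Dominated}) holds for regular $t$ and all
  $0\le k<\lambda_t$. This is clear if $\nu_{k+1}=1$. Otherwise
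  $(k+1)h<\log n$ and
  \begin{align*}
    \mu(w_{k+1}(t))/\nu_{k+1}\ge n^{\rho-\delta-1}2^{-(k+1)(g-h)}
    \ge n^{\rho-\delta-g/h}\ge1.
  \end{align*}

  By (\ref{Kappa}), the ratio $\mu(w_{k+1}(t))/\mu(w_k(t-1))$ lies in
  $[\kappa_0,1]$, and increasing $k$ by one multiplies each of the two
  terms by at most $\kappa$. Hence $|\lambda_t-\lambda_{t-1}|\le c_3$,
  where $c_3$ depends only on $R$. Fix an integer $I\ge r(c_3+1)$ such
  that $2\Theta\kappa^I/\kappa_0\le\eta^2$.

  \emph{Step 2: The text does not help at orders $k\ge L$.} By
  (\ref{RegII}), the word $w_L(t)$ at a regular position has no
  earlier occurrence in the text. In particular, these words are
  distinct, so fewer than $L$ of them occur across the junction of $y$
  and $x_1^n$. Thus all but $2L$ good positions satisfy, for all
  $L\le k<t$,
  \begin{align}
    \label{Fresh}
    C_{k+1}(t)=1+c(w_{k+1}(t)|y),\qquad
    C_k(t-1)=1+c(w_k(t-1)|y).
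  \end{align}

  \emph{Step 3: Missing continuations.} For a good $t$ and
  $0\le d\le I$, put $k=\lambda_t+d$, $w=w_k(t-1)$, and
  $w'=w_{k+1}(t)$. Define
  \begin{align*}
    \xi_{t,d}=\mathbf{1}\{c^\circ(w')=0\}-\mathbf{1}\{c^\circ(w)=0\}.
  \end{align*}
  This is the indicator that $w$ occurs in some fragment while $w'$
  occurs in none. By (\ref{Kappa}),
  \begin{align}
    \label{Bounded}
    \kappa_0^{I+1}\Theta\le\mu(w')<\Theta,\qquad
    \mu(w')/\kappa\le\mu(w)\le\Theta/\kappa_0.
  \end{align}
  Neither word has a period $s$ of at most half its length. Otherwise
  its suffix of length at least $L/2$ would recur at distance
  $s\le\Lambda$, whereas (\ref{RegII}) requires a distance of at least
  $\sqrt n$. Therefore, by the Bonferroni inequalities,
  \begin{align*}
    (\ell-\Lambda)R(w)(1-\ell\kappa^{L/2})
    \le\Pr(c(w|F_1)>0)\le\ell R(w).
  \end{align*}
  Hence $\Pr(c^\circ(w)=0)=e^{-\mu(w)}+o(1)$ uniformly, and the same
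  holds for $w'$. In view of (\ref{Bounded}), we get
  $\E\xi_{t,d}\ge2p$ for a constant $p>0$.

  Divide $[1,n]$ into $\lceil\log n\rceil^2$ intervals of nearly equal
  length, called cells. Let $T$ consist of the good positions in one
  cell with one value of $\lambda_t$, and fix $d$. The words $w'$ for
  $t\in T$ are distinct and have equal lengths. Let $U$ be the number
  of those that occur in no fragment, and let $U_i$ be the same number
  with $F_i$ omitted. Then $0\le U_i-U\le\ell$, and
  $\E(U_i-U)\le n\Theta/(\kappa_0N)$ by (\ref{Bounded}). The
  Efron-Stein inequality \cite[Theorem 3.1]{BoucheronOthers13} gives
  \begin{align*}
    \Var U\le\sum_{i=1}^N\E(U-U_i)^2=O(n\ell).
  \end{align*}
  The same bound holds for the words $w$. There are $O(\log^3n)$ pairs
  $(T,d)$. So, by the Chebyshev inequality, with probability $1-o(1)$
  all of them satisfy
  \begin{align}
    \label{Cells}
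    \sum_{t\in T}\xi_{t,d}\ge2p|T|-n^{3/4}.
  \end{align}

  We require two more events, both obtained from (\ref{Means}) and the
  Markov inequality. With probability $1-o(1)$, at most $n/\log n$
  pairs $(t,d)$ have $c^*(w')>0$. With probability at least $1-\eta$,
  the word $w_{\lambda_t+I}(t-1)$ occurs in $y$ for at most $\eta n$
  good positions, since for each of them this has probability at most
  $2\Theta\kappa^I/\kappa_0\le\eta^2$.

  \emph{Step 4: The loss of an arbitrary path.} Assume the events of
  Step 3 and of Lemma \ref{theoAccurate}. They hold jointly with
  probability at least $1-2\eta-o(1)$. Fix any path and put
  $d_t=k_t-\lambda_t$. Under the additive rule, call a good $t$
  critical if $0\le d_t\le I$, and let its offset be $d=d_t$. Under
  the recursive rule, call a good $t$ critical if $d_t\ge0$, and let
  its offset be $d=0$.

  Suppose that there are at least $\eta n$ critical positions. The
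  number $\min\{k_t,\Lambda\}$ is constant on all but $\Lambda+1$
  cells, which contain $o(n)$ positions. In every other cell the
  critical positions form a union of sets $T$, each with a single
  offset. By (\ref{Cells}), at least $p\eta n$ critical positions
  satisfy $\xi_{t,d}=1$, $c^*(w')=0$, and (\ref{Fresh}). At such a
  position, for $k=\lambda_t+d$, we have $C_{k+1}(t)=1$ and
  $C_k(t-1)>M$, so $B_k(t)\le1/M$. Under the additive rule $k=k_t$.
  Under the recursive rule $k\le k_t$, and $B_l(t)\le B_{l-1}(t)$ for
  $l>k$ because $C_{l+1}(t)=1$. In both cases the loss of the path is
  at least $p\eta n\log M$, which exceeds $gn$ for large $n$.

  Suppose now that there are fewer than $\eta n$ critical positions.
  Let $S$ consist of the good accurate positions with $d_t<0$. By Step
  1, we have $-\log B_{k_t}(t)\ge-\log R_{k_t}(t)-10\eta$ on $S$.
  Under the recursive rule, let $Z$ be empty. Under the additive rule,
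  let $Z$ consist of the good positions with $d_t>I$ for which
  (\ref{Fresh}) holds and $w_{\lambda_t+I}(t-1)$ does not occur in
  $y$. On $Z$ both counts in (\ref{Additive}) equal $1$, so
  $B_{k_t}(t)=1/D$. We have $n-|S|-|Z|\le4\eta n$. Since
  $|d_t-d_{t-1}|\le c_3+1$, the sets $S$ and $Z$ are at distance at
  least $r$. By Lemma \ref{theoWindows}, the loss is at least
  \begin{align}
    \label{Final}
    n\big[(1-\eta)(g-\eta)-4\eta\log(1/\kappa_0)-10\eta\big].
  \end{align}

  Thus (\ref{Final}) bounds the loss of every path from below, and so
  it bounds $H^{P_y}(x_1^n)$. Neither $\kappa_0$ nor the law of $y$
  depends on $\eta$. Letting $\eta\to0$ along a sequence, we obtain
  (\ref{Goal}).
\end{proof}

Now we can state the exact law announced in the Introduction.

\begin{theorem}
  \label{theoExact}
  Let $Q$ be stationary ergodic.
  \begin{enumerate}
  \item[i)] If the rule is additive or $Q$ is concentrated, then for
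    each $A\ge1$, almost surely,
    \begin{align}
      \lim_{n\to\infty}W_n(n^A)/n=\min\{Ah,\log D\}.
    \end{align}
  \item[ii)] Let $0<h<\log D$ and $j_n\ge1$. Under either rule,
    $W_n(j_n)/n\to h$ almost surely if and only if
    $\limsup_n\log j_n/\log n\le1$. The same condition is necessary
    and sufficient for $\E_QW_n(j_n)/n\to h$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Claim (i) combines Theorems \ref{theoUpper} and \ref{theoLower}.
  Sufficiency in (ii) is Theorem \ref{theoUniversal}. If the condition
  fails, then $j_n\ge n^A$ for some $A>1$ and infinitely many $n$.
  Since $\min\{Ah,\log D\}>h$, Theorem \ref{theoLower} excludes both
  kinds of convergence.
\end{proof}

\section{The cost of recursive smoothing}
\label{secBursts}

It remains to show that the weaker bound (\ref{UpperI}) cannot be
improved for the recursive rule. Under this rule, a missing
continuation penalizes all higher orders. Hence rare stretches of pure
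noise suffice to disable the orders above $\log n/\log D$.

\begin{definition}[burst process]
  Fix $\epsilon_0\in(0,1/3)$. Let $(Y_s)_{s\in\mathbb{Z}}$ be IID
  nonnegative integers such that $Y_s\ge l$ has probability
  $\epsilon_0l^{-3/2}$ for $l\ge1$. Call $t$ active if $s\le t<s+Y_s$
  for some $s$. Given $(Y_s)$, the symbols $X_t$ are independent and
  uniform at the active positions, and equal to $1$ elsewhere.
\end{definition}

This process is a stationary coding of an IID process, so it is
ergodic. A position is active with a positive probability not
exceeding $\epsilon_0\sum_ll^{-3/2}<1$. Hence $0<h\le H(1)<\log D$.

\begin{theorem}
  \label{theoBursts}
  For the burst process, the recursive rule, and each $A\ge1$, almost
  surely,
  \begin{align}
    \lim_{n\to\infty}W_n(n^A)/n=\min\{h+(A-1)\log D,\log D\}.
  \end{align}
\end{theorem}
\begin{proof}
  By Theorems \ref{theoUniversal} and \ref{theoUpper}, we only need
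  the lower bound for $A>1$. Take $g$ strictly between $h$ and the
  claimed limit. Choose $\delta>0$ so that
  \begin{align}
    \label{Delta}
    (1+\delta)\frac{g}{\log D}<1-2\delta,\qquad
    (1+\delta)\frac{g-h}{\log D}<A-1-6\delta.
  \end{align}
  Put $L=\lceil(1+\delta)\log n/\log D\rceil$. Let $u$ be a de Bruijn
  word of order $L$, that is, a word of length $D^L$ in which every
  word of length $L$ occurs cyclically exactly once. In Definition
  \ref{defMisleading} take
  \begin{align*}
    \rho=1-\delta,\qquad M=\lfloor n^A/(2J)\rfloor,\qquad
    v=u^{\lceil n^{\delta/2}\rceil+1}.
  \end{align*}
  These choices are admissible, and $|y|\le n^A$.

  For regular $t$ and $0\le k<L$, condition (\ref{Dominated}) holds.
  Indeed, by (\ref{RegI}) and (\ref{Delta}) we have
  $\nu_{k+1}=n2^{-(k+1)h}$ and
  \begin{align*}
    \mu(w_{k+1}(t))&\ge n^{1-2\delta}2^{-Lg}\to\infty,
    \\
    M\mu(w_{k+1}(t))/\nu_{k+1}
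    &\ge\tfrac14n^{A-1-\delta}2^{-L(g-h)}\ge n^{5\delta}.
  \end{align*}

  Fix a small $\eta>0$. Call $t\in((1-\eta)n,n]$ a trap if
  $w_{L+1}(t)$ occurs neither cyclically in $u$ nor earlier in the
  text. We claim that almost surely, for large $n$, there are at least
  $bn/\sqrt L$ traps. Here $b$ denotes a positive constant that may
  change from line to line.

  To prove the claim, cut the interval $((1-\eta)n,n]$ into blocks of
  length $3L$. Independently for each block, with probability at least
  $b/\sqrt L$, some $s$ in its first third has $Y_s\ge3L$. Then every
  $t$ in its last third is such that $t-L,\dots,t$ are all active. Let
  us call positions with this property covered. By the Hoeffding
  inequality, the interval contains at least $bn/\sqrt L$ covered
  positions, except with a probability summable in $n$. Given $(Y_s)$
  and the earlier symbols, the word $w_{L+1}(t)$ at a covered position
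  is absent from the cyclic word $u$ with probability $1-1/D$. Hence
  this occurs for at least a third of those positions, again except
  with a summable probability.

  It remains to discard the repeated words. Given $(Y_s)$, for a
  covered $t$ and any $s\ge1$, the event $w_{L+1}(t-s)=w_{L+1}(t)$ has
  probability $D^{-L-1}$, as we see by revealing the symbols from left
  to right. Put $n_L=D^{L/(1+\delta)}$, so that $n\le n_L\le Dn$. The
  expected number of covered $t\in[1,n_L]$ whose word occurred earlier
  in the text is at most $n_L^2D^{-L}=n_L^{1-\delta}$. By the Markov
  inequality and the Borel-Cantelli lemma over $L$, this number is
  eventually below $n_L^{1-\delta/2}$. The claim follows.

  The words at the traps are distinct. At most $J+2L=O(n^{1-\delta})$
  of them occur in $z^M$ or across one of the two junctions in
  $z^Mvx_1^n$. At every other trap, $C_{L+1}(t)=1$ and
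  $C_L(t-1)\ge n^{\delta/2}$. By (\ref{Recursive}), this gives
  $B_k(t)\le n^{-\delta/2}$ for all $k\ge L$. So a path that reaches
  order $L$ by time $(1-\eta)n$ has a loss of at least
  $bn\sqrt{\log n}$, which exceeds $gn$.

  For any other path, we apply Lemmas \ref{theoAccurate} and
  \ref{theoWindows}, with $S$ the set of accurate regular positions
  $t\le(1-\eta)n$ and with empty $Z$. With probability at least
  $1-\eta$, all these paths have a loss of at least (\ref{Final}).
  Hence $W_n(n^A)$ is eventually at least (\ref{Final}). Letting
  $\eta\to0$ and then increasing $g$ completes the proof.
\end{proof}

An IID source with the same entropy rate obeys (\ref{IntroLaw}), which
gives a smaller limit for $1<A<(\log D)/h$. Thus, under the recursive
rule, the worst compression rate above the threshold is not determined
by $h$, $A$, and $D$, although the threshold itself is the same for
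both rules.

\end{document}
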